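\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cM}{\mathcal M}
\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\ii}{\mathrm i}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}

\title{Alternating Direction Method of Multipliers with Variable Metric
Indefinite Proximal Terms: Sharp Conditions beyond Summability}
\author{Claude}
\date{Autonomous unpublished manuscript}

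\begin{document}
\maketitle

\begin{abstract}
We ask how much the proximal matrices of the alternating direction method of
multipliers (ADMM) may vary without destroying global convergence on convex
problems. Gu and Yamashita allowed indefinite matrices whose successive changes
are summable, and the theory of inexact methods allows square summable
deviations from a fixed matrix. We show that in finite dimensions neither
requirement is necessary. The iterates converge to a KKT point if the changes
$\gamma_k$ of a reference sequence and the deviations $\eps_k$ from it satisfy
$\sup_N\sum_{k=N}^{N^2}\gamma_k<\infty$ and
$\sup_N\sum_{k=N}^{2N}\eps_k^2<\infty$. This includes
$\gamma_k=O(1/(k\log k))$ and $\eps_k=O(1/\sqrt k)$ with arbitrary constants.
Both conditions are exact for nonincreasing bounds: whenever one of them fails,
there is a problem on which the iterates are unbounded. We also prove that the
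ADMM with the undamped BFGS update converges from every positive definite
initial matrix.
\end{abstract}

\noindent\textbf{Keywords:} alternating direction method of multipliers,
variable metric, indefinite proximal term, non-summable perturbation, BFGS
update, global convergence

\section{Introduction}

The subject of this paper is the two-block convex program
\begin{equation}\label{cp}
\min\{f(x)+g(y)\mid Ax+By=b,\ x\in\R^{n_1},\ y\in\R^{n_2}\},
\end{equation}
where $f$ and $g$ are closed proper convex functions and $b\in\R^m$. For a
penalty parameter $\beta>0$, its augmented Lagrangian is
\[
\mathcal L_\beta(x,y,\la)=f(x)+g(y)-\ip{\la}{Ax+By-b}+\tfrac\beta2\|Ax+By-b\|^2 .
\]
We write $\|z\|_G^2=z^\top Gz$ for every symmetric matrix $G$, definite or not.

The ADMM \cite{GaM,GlM} minimizes $\mathcal L_\beta$ in $x$ and $y$ in turn and
then updates $\la$. Semidefinite proximal terms make its subproblems cheaper
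\cite{FPST}, and Li, Sun and Toh \cite{LST} showed that indefinite terms are also
admissible. He, Ma and Yuan \cite{HMY} identified $\tau=3/4$ as the critical
value for the matrix $\tau rI-\beta B^\top B$ with $r>\beta\|B^\top B\|$. Ma et
al.\ \cite{MCJH} gave a tight matrix form of this bound for the related
primal-dual method.

Proximal matrices that change with the iteration were studied in
\cite{HLHY,BBC,GMA}. Gu and Yamashita \cite{GY} combined the two ideas in the
variable metric indefinite proximal ADMM (VMIP-ADMM):
\begin{equation}\label{admm}
\left\{
\begin{aligned}
x^{k+1}&=\arg\min_x\ \mathcal L_\beta(x,y^k,\la^k)+\tfrac12\|x-x^k\|^2_{S_k},\\
y^{k+1}&=\arg\min_y\ \mathcal L_\beta(x^{k+1},y,\la^k)+\tfrac12\|y-y^k\|^2_{T_k},\\
\la^{k+1}&=\la^k-\beta(Ax^{k+1}+By^{k+1}-b).
\end{aligned}
\right.
\end{equation}
They keep $S_k$ fixed, and their convergence theorem \cite[Theorem 2.9]{GY}
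requires
\begin{equation}\label{old1}
\|T_{k+1}-T_k\|\le\gamma_k,\qquad \textstyle\sum_k\gamma_k<\infty .
\end{equation}
Summability of this kind underlies the variable metric quasi-Fej\'er theory
\cite{CV}, and it is still assumed in recent work \cite{LRS,LGF}.

Alternatively, one can regard $(T_k-T)(y^{k+1}-y^k)$ as an error in the method
with a fixed matrix $T$. The relative error criterion of Han and He \cite{HH},
established for an indefinite proximal ADMM by Shen and Pan \cite{SP}, then reads
\begin{equation}\label{old2}
\|(T_k-T)(y^{k+1}-y^k)\|\le\eps_k\|y^{k+1}-y^k\|,\qquad
\textstyle\sum_k\eps_k^2<\infty .
\end{equation}
These are the weakest restrictions on the variation that we know of for general
convex problems, when no correction step is added to the method.

Requirement \eqref{old1} has affected the design of algorithms. It could not be
verified for the BFGS update in \cite[Section 2.3]{GYb}. The convergence results
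of \cite{GYb,GY} therefore stop the update, or damp it by summable weights, and
they impose a lower bound on the initial matrix.

In this paper we replace the two summability requirements by
\begin{equation}\label{new}
\sup_{N\ge1}\sum_{k=N}^{N^2}\gamma_k<\infty,\qquad
\sup_{N\ge1}\sum_{k=N}^{2N}\eps_k^2<\infty .
\end{equation}
Here $\gamma_k$ bounds the changes of a reference sequence, and $\eps_k$ bounds
the deviation from it along the step. The results are as follows.
\begin{itemize}
\item Under \eqref{new} and lower bounds on the matrices, the whole sequence
converges to a KKT point (Theorem~\ref{thm:main}). Both kinds of variation may
occur together and in both blocks. No strong convexity, error bound or
boundedness of the solution set is assumed, and $\{T_k\}$ need not converge.
\item For every nonincreasing sequence $\{\gamma_k\}$ or $\{\eps_k\}$ that
violates \eqref{new}, the method diverges on some problem with six primal
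variables (Theorem~\ref{thm:sharp}).
\item The method converges with the undamped BFGS update, started from any
positive definite matrix (Theorem~\ref{thm:bfgs}).
\end{itemize}

The convergence theorem is false in Hilbert space (Remark~\ref{rem:hilbert}), so
a quasi-Fej\'er argument alone cannot prove it. The main new step is
Lemma~\ref{lem:stab}. It shows that substantial movements on well separated time
scales take place in linearly independent directions, so that only a few scales
can amplify a perturbation. We combine it with a length estimate in the spirit of
the theory of self-contracted curves \cite{MP,DDDL,DDD}.

Section~\ref{sec:conv} states the conditions, proves convergence and shows that
\eqref{new} is sharp. Section~\ref{sec:bfgs} treats the BFGS update, and
Section~\ref{sec:concl} lists some remaining questions.

\section{Global convergence of VMIP-ADMM beyond summability}\label{sec:conv}

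We first fix the optimality conditions and the conditions on the matrices. We
then prove the technical lemmas and deduce the convergence theorem.

Replacing $(A,B,b,\la)$ by
$(\sqrt\beta A,\sqrt\beta B,\sqrt\beta b,\la/\sqrt\beta)$ reduces \eqref{admm} to
$\beta=1$. We use this normalization in all computations of this section, and
display $\beta$ only in the conditions.

\subsection{Optimality conditions for problem (\ref{cp})}

Put $u=(x,y)$ and $w=(x,y,\la)\in\R^d$, where $d=n_1+n_2+m$. The KKT points of
\eqref{cp} are the zeros of
\[
\cF(w)=\bigl(\partial f(x)-A^\top\la,\ \partial g(y)-B^\top\la,\ Ax+By-b\bigr).
\]
The following assumption is in force throughout.

\begin{assumption}\label{ass}
The set $\Omega^*=\cF^{-1}(0)$ is nonempty.
\end{assumption}

Let $\Sigma_f,\Sigma_g\succeq0$ be matrices, possibly zero, such that
$\partial f-\Sigma_f$ and $\partial g-\Sigma_g$ are monotone. With
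$\Sigma=\diag(\Sigma_f,\Sigma_g,0)$ we have
\begin{equation}\label{mono}
\ip{F-F'}{w-w'}\ge\|w-w'\|_\Sigma^2\qquad\text{for }F\in\cF(w),\ F'\in\cF(w').
\end{equation}
For any sequence we write $\Delta a^k=a^{k+1}-a^k$. Let $P_k=\diag(S_k,T_k)$ and
$t^k=(t_x^k,t_y^k)=P_k\Delta u^k$. The subproblems in \eqref{admm} give
$\xi^{k+1}\in\partial f(x^{k+1})$ and $\eta^{k+1}\in\partial g(y^{k+1})$, where
\begin{equation}\label{sub}
\xi^{k+1}=A^\top(\la^{k+1}+B\Delta y^k)-t_x^k,\qquad
\eta^{k+1}=B^\top\la^{k+1}-t_y^k .
\end{equation}
Hence $F^k\in\cF(z^k)$, where $z^k$ is the auxiliary point of He and Yuan
\cite{HY}:
\begin{equation}\label{zF}
z^k=w^{k+1}+(0,0,B\Delta y^k),\qquad
F^k=-\bigl(t_x^k,\ t_y^k+B^\top B\Delta y^k,\ \Delta\la^k\bigr).
\end{equation}

\subsection{Notations and conditions on $\{S_k\}$ and $\{T_k\}$}

\begin{condition}\label{cond}
The matrices $S_k,T_k$ are symmetric. There exist $\mu>0$, a bounded sequence of
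symmetric matrices $\bar P_k=\diag(\bar S_k,\bar T_k)$, and numbers
$\gamma_k,\eps_k\ge0$ such that, for all $k$,
\begin{itemize}
\item[(a)] $S_k+\Sigma_f+\beta A^\top A\succeq\mu I$ and
$T_k+\Sigma_g+\beta B^\top B\succeq\mu I$;
\item[(b)] $\bar S_k+\frac12\Sigma_f\succeq0$ and
$\bar S_k+\frac12\Sigma_f+\beta A^\top A\succeq\mu I$;
\item[(c)] $\bar T_k+\frac12\Sigma_g+\frac14\beta B^\top B\succeq\mu I$;
\item[(d)] $\|\bar P_{k+1}-\bar P_k\|\le\gamma_k$, and
$\sup_{N\ge1}\sum_{k=N}^{N^2}\gamma_k<\infty$;
\item[(e)] $\|(P_k-\bar P_k)\Delta u^k\|\le\eps_k\|\Delta u^k\|$, and
$\sup_{N\ge1}\sum_{k=N}^{2N}\eps_k^2<\infty$.
\end{itemize}
\end{condition}

Condition (a) makes the subproblems strongly convex. Conditions (b) and (c) limit
the indefiniteness, and have the form known for fixed matrices \cite{LST,MCJH}.
The new conditions are (d) and (e). They allow, for instance,
\[
T_k=T+\sin(\log\log(k+3))\,E+(k+1)^{-1/2}E_k
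\]
with a fixed matrix $E$ and an arbitrary bounded sequence $\{E_k\}$. The
reference matrices $\bar P_k$ serve only the analysis, and all the matrices may
depend on the iterates.

\begin{remark}\label{rem:compare}
Under \cite[Condition 2.1]{GY}, the sequence $\{T_k\}$ satisfies \eqref{old1} and
has a limit $T_\infty$. In the notation of that paper, $3T_k\succeq T_k-2T_-$.
Its item (g) therefore gives
$T_\infty+\frac12\Sigma_g+\theta\beta B^\top B\succeq0$ for some
$\theta<\frac14$. It follows that our Condition~\ref{cond} holds, with
$\bar P_k=P_k$ for large $k$, provided that
\[
S+\tfrac12\Sigma_f+\beta A^\top A\succ0,\qquad
T_\infty+\tfrac12\Sigma_g+\beta B^\top B\succ0 .
\]
Some such proviso is also needed in \cite{GY}. Indeed, the data $A=B=0$, $b=0$,
$f=0$, $S=1$, $g(y)=y^2/2$, $\Sigma_g=1$ and $T_k=-1/2$ satisfy the condition of
that paper, but give $y^{k+1}=-y^k$.
\end{remark}

We use the notation
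\[
r_k=\|\Delta w^k\|,\qquad e^k=(e_x^k,e_y^k)=t^k-\bar P_k\Delta u^k,
\]
\[
H_k=\diag(\bar S_k,\bar T_k+B^\top B,I),\qquad G_k=H_k+\Sigma,
\]
and define $\Xi\succeq0$ by $\|w\|_\Xi^2=\|w\|_\Sigma^2+\|Ax+By\|^2$.

The letters $C$ and $c$ denote positive constants that may change from line to
line. In Lemmas~\ref{lem:one}--\ref{lem:stab}, where Condition~\ref{cond} is
always assumed, they and the constants in $O(\cdot)$ depend only on the problem
data and the bounds in that condition. The sequences $\{\gamma_k\}$ and
$\{\eps_k\}$ are bounded, and $\sum_{k=n}^{4n}(\gamma_k+\eps_k^2)\le C$ for all
$n$. Moreover,
\begin{equation}\label{basic}
F^k=-H_k\Delta w^k-(e^k,0),\qquad \|e^k\|\le\eps_kr_k,\qquad
\|t^k\|+\|F^k\|\le Cr_k,
\end{equation}
and (b) and (c) imply
\begin{equation}\label{coer}
G_k\succeq0,\qquad
\|w\|_{H_k+\Xi}^2=\|w\|^2_{G_k}+\|Ax+By\|^2\ge c\|w\|^2 .
\end{equation}

\subsection{Technical lemmas for the convergence analysis}

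We start with a crude comparison of consecutive steps.

\begin{lemma}\label{lem:one}
For $k\ge1$ we have $r_k\le Cr_{k-1}$.
\end{lemma}

\begin{proof}
Since $\Delta\la^k=\Delta\la^{k-1}-A\Delta x^k-B\Delta y^k$, the formulas
\eqref{sub} give
\begin{align*}
\Delta\xi^k&=-(S_k+A^\top A)\Delta x^k+O(r_{k-1}),\\
\Delta\eta^k&=-(T_k+B^\top B)\Delta y^k+O(r_{k-1}+\|\Delta x^k\|).
\end{align*}
Take inner products with $\Delta x^k$ and $\Delta y^k$. Monotonicity and (a) bound
first $\|\Delta x^k\|$ and then $\|\Delta y^k\|$ by $Cr_{k-1}$. The bound for
$\Delta\la^k$ follows.
\end{proof}

The next lemma is a perturbed form of the contraction inequality of
\cite{HMY,GY}, and it uses the splitting into two semidefinite matrices as in
\cite{GY}. We state it for arbitrary sequences because we apply it to two
different ones.

\begin{lemma}\label{lem:energy}
Let $\{w^k\}_{k\ge n}$ and $\{t^k\}_{k\ge n}$ be any sequences such that
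$Ax^{k+1}+By^{k+1}+\Delta\la^k$ equals a fixed vector $\rho$ for $k\ge n$. Define
$z^k,F^k$ by \eqref{zF}, put $e^k=t^k-\bar P_k\Delta u^k$, and let
\[
\psi_k=\ip{F^k}{z^k}-\|z^k\|_\Sigma^2,\qquad
\phi_k=\ip{\Delta y^k}{B^\top\Delta\la^k-t_y^k+t_y^{k-1}}-\|\Delta y^k\|_{\Sigma_g}^2 .
\]
Then there are numbers $V_k$ such that, for $k>n$,
\begin{equation}\label{Veq}
cV_k\le\|w^k\|^2+\|\Delta w^{k-1}\|^2+\|\rho\|^2\le CV_k
\end{equation}
and
\begin{multline}\label{energy}
V_{k+1}+c\bigl(\|\Delta w^k\|^2+\|z^k\|_\Sigma^2\bigr)+2\psi_k+\phi_k\\
\le(1+C\gamma_{k-1})V_k-2\ip{e^k}{u^{k+1}}+C\|e^k-e^{k-1}\|^2 .
\end{multline}
\end{lemma}

\begin{proof}
Write $s=\Delta y^k$, $s_-=\Delta y^{k-1}$ and $p=\Delta\la^k$. Put
$Q=\frac12\Sigma_g+\frac14B^\top B$ and $\Gamma_k=\bar T_k+2Q$. Since
$\|z^k\|_\Sigma=\|w^{k+1}\|_\Sigma$, expanding $\psi_k$ gives the identity
\begin{align*}
-2\psi_k-2\ip{e^k}{u^{k+1}}
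={}&\|w^{k+1}\|_{G_k}^2-\|w^k\|_{G_k}^2+\tfrac12\|w^{k+1}+w^k\|_\Sigma^2
+\|\Delta x^k\|^2_{\bar S_k+\Sigma_f/2}\\
&+\|s\|^2_{\bar T_k+Q}+\tfrac34\|Bs\|^2+\|p\|^2+2\ip{p}{Bs}.
\end{align*}
The matrix $\bar T_k$ is the difference of the semidefinite matrices
$\bar T_k+Q$ and $Q$. Hence
$\ip{s}{\bar T_ks_-}\le\frac12\|s\|^2_{\Gamma_k}+\frac12\|s_-\|^2_{\Gamma_k}$, and so
\[
\phi_k\le\ip{p}{Bs}+\tfrac12\|Bs\|^2-\tfrac12\|s\|^2_{\Gamma_k}
+\tfrac12\|s_-\|^2_{\Gamma_k}
+\|s\|\bigl(\gamma_{k-1}\|s_-\|+\|e^k-e^{k-1}\|\bigr).
\]
Set $E_k=\|w^k\|^2_{G_{k-1}}+\frac12\|\Delta y^{k-1}\|^2_{\Gamma_{k-1}}$ and
\[
D_k=\|\Delta x^k\|^2_{\bar S_k+\Sigma_f/2}+\|s\|^2_{\bar T_k+Q}
+\|p+\tfrac12Bs\|^2+\tfrac12\|w^{k+1}+w^k\|_\Sigma^2 .
\]
By (b) and (c), $\|s\|^2+\|p\|^2\le CD_k$. The two relations above and Young's
inequality yield
\begin{multline*}
E_{k+1}+\tfrac12D_k+2\psi_k+\phi_k\\
\le E_k+C\gamma_{k-1}(\|w^k\|^2+\|s_-\|^2)-2\ip{e^k}{u^{k+1}}+C\|e^k-e^{k-1}\|^2 .
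\end{multline*}
From $A\Delta x^k=\Delta\la^{k-1}-p-Bs$ and (b) we also get
$\|\Delta w^k\|^2+\|z^k\|_\Sigma^2\le C(D_k+\|\Delta\la^{k-1}\|^2)$. Choose
constants $a>0$ and then $a'>0$ so small that
\[
a\|p\|^2\le\tfrac14D_k,\qquad
2a'\bigl(\|\Delta w^k\|^2+\|z^k\|_\Sigma^2\bigr)\le\tfrac14D_k+a\|\Delta\la^{k-1}\|^2 .
\]
Then $V_k=E_k+a\|\Delta\la^{k-1}\|^2+a'\|\Delta w^{k-1}\|^2+\|\rho\|^2$ satisfies
\eqref{Veq}, by \eqref{coer} and $Ax^k+By^k=\rho-\Delta\la^{k-1}$. It satisfies
\eqref{energy} with $c=a'$.
\end{proof}

We next bound second differences. Applying Lemma~\ref{lem:energy} to
$\{\Delta w^k\}$ does not help, because $\phi_k$ then has no sign. We apply it to
a geometric average of the differences instead. This device is related to the
multipliers of Zames and Falb \cite{ZF}.

\begin{lemma}\label{lem:second}
The iterates of \eqref{admm} satisfy, for $1\le n\le K\le4n$,
\[
r_K^2+\sum_{k=n+1}^K\|\Delta w^k-\Delta w^{k-1}\|^2\le Cr_n^2 .
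\]
\end{lemma}

\begin{proof}
Start from $\hat w^n=(0,0,2(A\Delta x^n+B\Delta y^n+\Delta\la^n))$ and
$\hat t^n=t^n$, and define
\[
\hat w^{k+1}=\tfrac12\hat w^k+\Delta w^k,\qquad
\hat t^{k+1}=\tfrac12\hat t^k+\Delta t^k\qquad(k\ge n).
\]
The vector $A\hat x^{k+1}+B\hat y^{k+1}+\Delta\hat\la^k$ is zero for $k=n$ and is
halved at every step. Thus Lemma~\ref{lem:energy} applies with $\rho=0$, and we
mark its quantities by hats.

Define $\hat\xi^{k+1},\hat\eta^{k+1}$ from the hatted sequences by \eqref{sub}.
Write $X=(x,\xi)$ and $Y=(y,\eta)$. By linearity,
$\hat X^{k+1}=\frac12\hat X^k+\Delta X^k$ for $k>n$, and the same holds for $Y$.
With $\varrho_k=\max_{n\le i\le k}r_i$ we have, for $k\ge n$,
\[
\|\hat X^{k+1}\|+\|\hat Y^{k+1}\|\le C\varrho_k,\qquad
cr_k^2\le\hat V_{k+1}\le C\varrho_k^2 .
\]

\emph{Step 1: the monotonicity terms.} Consider the quadratic forms
$q_f(X)=\ip x\xi-\|x\|^2_{\Sigma_f}$ and $q_g(Y)=\ip y\eta-\|y\|^2_{\Sigma_g}$.
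They are nonnegative on all differences $X^k-X^l$ and $Y^k-Y^l$. We have
$\hat\psi_k=q_f(\hat X^{k+1})+q_g(\hat Y^{k+1})$ and
\[
\hat\phi_k=q_g(\hat Y^{k+1}-\hat Y^k)
=2q_g(\Delta Y^k)-q_g(\hat Y^{k+1})+\tfrac12q_g(\hat Y^k).
\]
Therefore
$2\hat\psi_k+\hat\phi_k\ge2q_f(\hat X^{k+1})+q_g(\hat Y^{k+1})+\frac12q_g(\hat Y^k)$.

Let $\pi_{n+1}$ be the unit mass at $X^{n+1}$, and let $\pi_{k+1}$ be the average
of $\pi_k$ and the unit mass at $X^k$. Put
\[
\check X^k=X^k-\int X\,d\pi_k,\qquad
\sigma_k=\frac12\iint q_f(X-X')\,d\pi_k\,d\pi_k\ge0 .
\]
The variance decomposition gives
$\sigma_{k+1}=\frac12\sigma_k+\frac14q_f(\check X^k)$, and $\sigma_{n+1}=0$. So
all partial sums of $\sum_{k>n}q_f(\check X^k)$ are nonnegative. The sequence
$\check X^k$ starts at zero and obeys the same recursion as $\hat X^k$, whence
$\hat X^k=\check X^k+2^{n+1-k}\hat X^{n+1}$. The partial sums of
$\sum_{k>n}q_f(\hat X^k)$ up to index $K+1$ are thus at least $-Cr_n\varrho_K$.
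The same argument applies to $q_g$, and we obtain
\begin{equation}\label{iqc}
\sum_{k=n+1}^K(2\hat\psi_k+\hat\phi_k)\ge-Cr_n\varrho_K .
\end{equation}

\emph{Step 2: the errors.} We have $\hat e^n=e^n$ and
\[
\hat e^{k+1}=\tfrac12\hat e^k+\Delta e^k+\omega^k,\qquad
\omega^k=(\bar P_{k+1}-\bar P_k)(\Delta u^k-\tfrac12\Delta\hat u^k),
\]
where $\|\omega^k\|\le C\gamma_k\varrho_k$. Hence
$\hat e^k=e_1^k+e_2^k-e_2^{k-1}$, where
\[
e_1^n=0,\quad e_1^{k+1}=\tfrac12e_1^k+\omega^k,\qquad
e_2^{n-1}=0,\quad e_2^k=\tfrac12e_2^{k-1}+e^k .
\]
Let $U_K^2=r_n^2+\sum_{k=n}^K(\gamma_k+\eps_k^2)\varrho_k^2$. The Cauchy--Schwarz
inequality gives $\sum_{k=n}^K\|e_1^k\|\le CU_K$ and
$\sum_{k=n}^K\|e_2^k\|^2\le CU_K^2$. In particular
$\sum_{k=n}^K\|\hat e^k\|^2\le CU_K^2$. Summing the terms with $e_2$ by parts, we get
\[
\Bigl|\sum_{k=n+1}^K\ip{\hat e^k}{\hat u^{k+1}}\Bigr|
\le CU_K\Bigl(\varrho_K+\Bigl(\sum_{k=n}^K\|\Delta\hat w^k\|^2\Bigr)^{1/2}\Bigr).
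\]

\emph{Step 3: conclusion.} Sum \eqref{energy} over $n<k\le K$. By \eqref{iqc},
Step 2 and Young's inequality,
\[
r_K^2+\sum_{k=n}^K\|\Delta\hat w^k\|^2\le CU_K(U_K+\varrho_K)\qquad(n\le K\le4n).
\]
The right side is nondecreasing in $K$, so $\varrho_K\le CU_K$. For $K>n$,
Lemma~\ref{lem:one} gives $\varrho_K\le C\varrho_{K-1}\le CU_{K-1}$. Thus
$U_K^2\le(1+C(\gamma_K+\eps_K^2))U_{K-1}^2$, and $U_K\le Cr_n$. The claim follows
because $\Delta w^k-\Delta w^{k-1}=\Delta\hat w^k-\frac12\Delta\hat w^{k-1}$.
\end{proof}

We shall compare the iterates with points that behave like solutions for a long
but finite time. For $\bar w=(\bar x,\bar y,\bar\la)$ let
$\psi_k(\bar w)=\ip{F^k}{z^k-\bar w}-\|z^k-\bar w\|_\Sigma^2$, and define
\[
\Omega_N=\bigl\{\bar w\ \big|\ \|A\bar x+B\bar y-b\|^2\le N^{-4},\
\psi_k(\bar w)\ge-N^{-4}\text{ for all }k\le N^2\bigr\}.
\]
This set is closed and convex, and it contains $\Omega^*$ by \eqref{mono}. From
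now on, $V_k=V_k(\bar w)$ denotes the quantity of Lemma~\ref{lem:energy} for the
sequences $\{w^k-\bar w\}$ and $\{t^k\}$, and $\zeta^k=z^k-\bar w$.

For these sequences $\phi_k=q_g(\Delta Y^k)\ge0$, and Lemma~\ref{lem:one} gives
$\|w^{k+1}-\bar w\|^2\le CV_k$. So \eqref{energy} implies, for $k\ge1$,
\begin{multline}\label{step}
V_{k+1}+c(r_k^2+\|\zeta^k\|_\Sigma^2)+2\psi_k(\bar w)\\
\le(1+C\gamma_{k-1})V_k+C\eps_kr_kV_k^{1/2}+C(\eps_{k-1}^2+\eps_k^2)r_{k-1}^2 .
\end{multline}

\begin{lemma}\label{lem:block}
Let $\bar w\in\Omega_N$ and $1\le n\le N^2/2$. Then
\begin{equation}\label{block1}
\max_{n\le k\le2n}V_k+\sum_{k=n}^{2n-1}
\bigl(r_k^2+\|\zeta^k\|_\Xi^2+|\ip{F^k}{\zeta^k}|\bigr)\le C(V_n+N^{-2}).
\end{equation}
If $n$ is even, then also
\begin{equation}\label{block2}
\max_{n-1\le k\le2n}r_k^2+\sum_{k=n}^{2n}\|\Delta w^k-\Delta w^{k-1}\|^2
\le\frac Cn(V_{n/2}+N^{-2}).
\end{equation}
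\end{lemma}

\begin{proof}
By Young's inequality, the right side of \eqref{step} is at most
$\frac c2r_k^2+(1+C(\gamma_{k-1}+\eps_{k-1}^2+\eps_k^2))V_k$. Add $2N^{-4}$ to both
sides and iterate. This bounds $V_k$, as well as the sums of the nonnegative terms
$r_k^2$, $\|\zeta^k\|_\Sigma^2$ and $\psi_k(\bar w)+N^{-4}$, by $C(V_n+N^{-2})$.
Now \eqref{block1} follows from
\[
\|\zeta^k\|_\Xi^2\le\|\zeta^k\|_\Sigma^2+2r_k^2+2N^{-4},\qquad
\ip{F^k}{\zeta^k}=\psi_k(\bar w)+\|\zeta^k\|_\Sigma^2 .
\]
By \eqref{block1} for $n/2$, some $n'\in[n/2,n-1]$ satisfies
$r_{n'}^2\le C(V_{n/2}+N^{-2})/n$. Lemma~\ref{lem:second}, started at $n'$, gives
\eqref{block2}.
\end{proof}

Estimate \eqref{block1} loses a constant factor whenever the iteration count
doubles, so it gives only polynomial growth. The next lemma shows that a single
constant factor covers a number of doublings proportional to $\log N$.

\begin{lemma}\label{lem:stab}
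There is $\alpha\in(0,\frac12]$ such that, for all $N\ge4$ and $\bar w\in\Omega_N$,
\[
V_k\le C(V_N+N^{-2})\qquad(N\le k\le N^{1+\alpha}).
\]
\end{lemma}

\begin{proof}
Put $J=\lfloor\alpha\log_2N\rfloor$, $N_j=2^jN$ and $I_j=\{N_j,\dots,2N_j-1\}$.
Then $N^{1+\alpha}\le N_{J+1}\le N^2$. Define
\[
v_j^2=N^{-2}+\max_{0\le i\le j}V_{N_i},\qquad
\theta_j=\frac1{v_j}\Bigl(\sum_{k\in I_j}r_k^2\Bigr)^{1/2}.
\]
By \eqref{block1}, $v_j\le v_{j+1}\le C_0v_j$ for $j\le J$, where $C_0\ge2$ does
not depend on $\alpha$. We take $\alpha=1/(2\log_2C_0)$, so that
$v_J\le\sqrt N\,v_0$.

Let $p^k=(H_k+\Xi)\Delta w^k$. For $1\le j\le J$ and $k\in I_j$,
Lemma~\ref{lem:block} gives
\begin{equation}\label{size}
\|\zeta^k\|\le Cv_j,\qquad r_{k-1}+r_k+\|F^k\|+\|p^k\|\le Cv_jN_j^{-1/2}.
\end{equation}
By (e), $\sum_{k\in I_j}\eps_kr_k\le C\theta_jv_j\le Cv_j$. Summing \eqref{step}
over $I_j$ therefore yields
\[
v_{j+1}^2\le v_j^2\Bigl(1+C\Bigl(\sum_{k\in I_j}\gamma_{k-1}+\theta_j
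+\frac1{N_j}+\frac{N_j}{N^2}\Bigr)\Bigr)\qquad(1\le j\le J).
\]
In view of (d) and \eqref{block1}, it suffices to prove
\begin{equation}\label{goal}
\textstyle\sum_{j=1}^J\theta_j\le C .
\end{equation}
For $1\le i,j\le J$ let
\[
\chi_{ij}=\frac{\sqrt{N_i}}{v_iv_j}\,\E\,|\ip{p^k}{\zeta^l}|,
\]
where $\E$ is the average over $(k,l)\in I_i\times I_j$. By \eqref{size},
$\chi_{ij}\le C$.

\emph{Step 1: $\chi_{ij}\le C2^{-(j-i)/2}$ for $i<j$.} By \eqref{mono},
\[
\ip{F^k}{\zeta^l}\le|\ip{F^k}{\zeta^k}|+|\ip{F^l}{\zeta^l}|+\|F^l\|\|\zeta^k\|.
\]
So the positive part of $\ip{F^k}{\zeta^l}$ has average at most
$C(v_i^2/N_i+v_j^2/N_j+v_iv_j/\sqrt{N_j})$. Summation by parts in \eqref{basic},
with $\Delta w^k=\Delta(w^k-\bar w)$, gives
\[
\Bigl\|\sum_{k\in I_i}F^k\Bigr\|
\le Cv_i\Bigl(1+\sum_{k\in I_i}\gamma_k\Bigr)+\sum_{k\in I_i}\eps_kr_k\le Cv_i .
\]
Hence $|\E\ip{F^k}{\zeta^l}|\le Cv_iv_j/N_i$. Next,
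$p^k+F^k=\Xi\Delta w^k-(e^k,0)$, and \eqref{block1} gives
$\E\|\zeta^l\|_\Xi\le Cv_j/\sqrt{N_j}$. Thus
$\E|\ip{p^k+F^k}{\zeta^l}|\le Cv_iv_j/N_i$. Using $|a|=2\max\{a,0\}-a$, we obtain
\[
\chi_{ij}\le C\Bigl(\frac1{\sqrt{N_i}}+\frac{v_j}{v_i}\frac{\sqrt{N_i}}{N_j}
+\sqrt{\frac{N_i}{N_j}}\Bigr)\le C2^{-(j-i)/2},
\]
because $2^J\le N$ and $v_j/v_i\le\sqrt N$.

\emph{Step 2: $\theta_j^8\le C(\chi_{jj}+1/N_j)$.} Write $n=N_j$ and $v=v_j$. The
matrix with entries $M_{kl}=\ip{p^k}{\Delta w^l}$, $k,l\in I_j$, has rank at most
$d$. By \eqref{coer}, its trace is at least $c\theta_j^2v^2$. The squared trace of
a matrix is at most its rank times its squared Frobenius norm, so
\[
c\theta_j^4v^4\le\textstyle\sum_{k,l\in I_j}M_{kl}^2 .
\]
Put $h_{kl}=\ip{p^k}{w^l-\bar w}$, so that $M_{kl}=h_{k,l+1}-h_{kl}$, and use
this formula also for $l=2n$. Summation by parts gives
\[
\sum_{l\in I_j}M_{kl}^2=h_{k,2n}M_{k,2n}-h_{kn}M_{kn}
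-\sum_{l\in I_j}h_{k,l+1}(M_{k,l+1}-M_{kl}).
\]
The first two terms on the right are $O(v^4n^{-3/2})$. By \eqref{block2} and
\eqref{size}, $\sum_{k,l}(M_{k,l+1}-M_{kl})^2\le Cv^4/n$. Also
$h_{k,l+1}=\ip{p^k}{\zeta^l}+O(v^2/n)$ and $|\ip{p^k}{\zeta^l}|\le Cv^2/\sqrt n$,
so $\sum_{k,l}h_{k,l+1}^2\le Cv^4(n\chi_{jj}+1)$. Sum the identity over $k\in I_j$
and apply the Cauchy--Schwarz inequality. This gives
$\theta_j^4\le C(\chi_{jj}+1/n)^{1/2}$.

\emph{Step 3: few $\chi_{jj}$ are large.} Let $L\ge1$ be an integer, and let
$j_0<\dots<j_d$ be indices in $[1,J]$ with consecutive gaps at least $L$. Choose
$k_a$ and $l_a$ uniformly in $I_{j_a}$ for $0\le a\le d$, all independently. The
matrix with entries
\[
Z_{aa'}=\frac{\sqrt{N_{j_a}}}{v_{j_a}v_{j_{a'}}}\ip{p^{k_a}}{\zeta^{l_{a'}}}
\]
has order $d+1$ and rank at most $d$. Its determinant vanishes, so
$\prod_a|Z_{aa}|\le\sum_{\pi\ne\mathrm{id}}\prod_a|Z_{a\pi(a)}|$, where $\pi$ runs
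over permutations. In each product the factors are independent, and each
$\pi\ne\mathrm{id}$ has $\pi(a)>a$ for some $a$. Taking expectations and using
Step 1, we get
\[
\textstyle\prod_{a=0}^d\chi_{j_aj_a}\le C_12^{-L/2}
\]
with a constant $C_1$. Any set of more than $dL$ integers contains $d+1$ integers
with gaps at least $L$. Hence, for every $L$, at most $dL$ indices $j$ satisfy
$\chi_{jj}>(C_12^{-L/2})^{1/(d+1)}$. The decreasing rearrangement of
$\{\chi_{jj}\}$ thus decays geometrically, and $\sum_j\chi_{jj}^{1/8}\le C$. With
Step 2, this proves \eqref{goal}.
\end{proof}

The last two lemmas are purely geometric tools. They resemble the length bounds
for self-contracted curves \cite{MP,DDDL}, and the use of a finite net of
directions follows \cite{DDD}. We need an arbitrary constant and a delay in the
separation property, so we give complete proofs.

Fix $\kappa>0$ and an integer $h\ge1$. Consider a family
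$(q_i,\nu_i,\ell_i)_{i\in I}$ indexed by a finite interval of integers, where
$q_i,\nu_i$ lie in a Euclidean space, $\|\nu_i\|\le1$ and $\ell_i>0$. For a
subinterval $I'$ put
\[
L(I')=\sum_{i\in I'}\ell_i,\qquad
D(I')=\diam\{q_i\mid i\in I'\}+\max_{i\in I'}\ell_i .
\]
We call the family a \emph{$\delta$-chain} if
\[
\|q_{i+1}-q_i\|\le\ell_i,\qquad
\ip{\nu_i}{q_j-q_i}\ge\kappa\ell_i-\delta L([i,j])\quad\text{whenever }j\ge i+h .
\]
Its restrictions to subintervals are $\delta$-chains. If all $\nu_i$ are within
distance $\sigma$ of a subspace, then projecting the $q_i$ and $\nu_i$ onto that
subspace gives a $(\delta+\sigma)$-chain.

\begin{lemma}\label{lem:chain}
For each $n\ge0$ there are $\delta_n>0$ and $\Lambda_n\ge h$, depending only on
$n,\kappa,h$, such that every $\delta_n$-chain in dimension at most $n$ satisfies:
\begin{itemize}
\item[(i)] $\kappa\ell_i+\ip{\nu_i}{q_i-q_j}\ge\delta_nD(I)$ for some $i,j\in I$;
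\item[(ii)] $L(I)\le\Lambda_nD(I)$.
\end{itemize}
\end{lemma}

\begin{proof}
Both assertions persist when $\delta_n$ is decreased. For $n=0$, (i) holds if
$\delta_0\le\kappa$. Summing $\kappa\ell_i\le\delta_0L([i,i+h])$ gives
$\kappa(L(I)-hD(I))\le\delta_0(h+1)L(I)$, which proves (ii) for small $\delta_0$.
Now let $n\ge1$, assume the lemma for $n-1$, and write $\Lambda=\Lambda_{n-1}$.

\emph{Proof of (i).} Suppose that no constant works. After scaling and
translation, we have a sequence of $\delta$-chains through the origin with
$\delta\to0$, $D(I)=1$, and $\kappa\ell_i+\ip{\nu_i}{q_i-q_j}<\delta$ for all
$i,j$. In particular $\max_i\ell_i\to0$. Along a subsequence, the sets
$\{(q_i,\nu_i)\}$ converge in the Hausdorff metric to a compact set $\mathcal G$.
Its first projection $Z$ is connected and has diameter $1$, and
\begin{equation}\label{normal}
\ip{\nu}{q'-q}\ge0\qquad\text{for }(q,\nu)\in\mathcal G,\ q'\in Z .
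\end{equation}

Fort's theorem \cite{Fort} states that an upper semicontinuous map from a
complete metric space to the nonempty compact subsets of a metric space is
continuous, for the Hausdorff metric, at a dense set of points. Let $\bar q\in Z$
be such a point for the map $\mathcal G(q)=\{\nu\mid(q,\nu)\in\mathcal G\}$. Let
$E$ be the span of $\mathcal G(\bar q)$ and $\Pi$ the orthogonal projection onto
$E$. For $\nu\in\mathcal G(\bar q)$ and $q\to\bar q$ in $Z$, choose
$\nu'\in\mathcal G(q)$ with $\nu'\to\nu$. By \eqref{normal},
\[
0\le\ip{\nu}{q-\bar q}\le\ip{\nu-\nu'}{q-\bar q}=o(\|q-\bar q\|).
\]
Thus $\|\Pi(q-\bar q)\|=o(\|q-\bar q\|)$. Since $\bar q$ is not isolated in $Z$,
we get $\dim E<n$.

Fix $0<\sigma<\min\{\delta_{n-1}/3,\,1/(6\Lambda)\}$. Choose $0<\rho<1/4$ such
that every $(q,\nu)\in\mathcal G$ with $\|q-\bar q\|\le2\rho$ satisfies
$\|\Pi(q-\bar q)\|\le\sigma\rho$ and $\dist(\nu,E)\le\sigma$. The chains of our
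sequence come arbitrarily close to $\bar q$, their steps tend to zero, and their
diameters tend to $1$. So a sufficiently late chain has a subinterval $I'$ with
$L(I')\ge\rho/2$ whose points are within $\rho$ of $\bar q$. The projection of
this part onto $E$ is a $3\sigma$-chain with $D\le3\sigma\rho$. The induction
hypothesis gives $\rho/2\le3\Lambda\sigma\rho$, a contradiction. Hence (i) holds
with some constant $\delta'>0$.

\emph{Proof of (ii).} Take a $\delta$-chain with
$\delta\le\min\{\delta',\delta_{n-1}/2\}$. From left to right, cut off shortest
intervals $I_1,I_2,\dots$ with $L(I_a)>\Lambda D_a$, where $D_a=D(I_a)$. The
remainder has $L\le\Lambda D(I)$. Each $I_a$ has more than $h$ elements, and
$L(I_a)\le(\Lambda+1)D_a$ by minimality.

By the induction hypothesis, the vectors $\nu_i$, $i\in I_a$, cannot all be
within $\delta_{n-1}/2$ of a proper subspace. So we can select
$i_1,\dots,i_n\in I_a$ one after another with
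$|\det(\nu_{i_1},\dots,\nu_{i_n})|\ge(\delta_{n-1}/2)^n$. Then
$\sum_{s=1}^n|\ip{\nu_{i_s}}{z}|\ge\kappa'\|z\|$ for all $z$, where $\kappa'>0$
depends only on $n$ and $\delta_{n-1}$. By (i), there are also $i_0\in I_a$ and
$o_a\in\{q_i\mid i\in I_a\}$ with
$\kappa\ell_{i_0}+\ip{\nu_{i_0}}{q_{i_0}-o_a}\ge\delta'D_a$.

Let $a'\ge a+2$, $z=o_{a'}-o_a$ and $L_{aa'}=L(I_a\cup\dots\cup I_{a'})$. The
chain property gives
\[
\ip{\nu_{i_0}}{z}\ge\delta'D_a-\delta L_{aa'},\qquad
\ip{\nu_{i_s}}{z}\ge-D_a-\delta L_{aa'}\quad(1\le s\le n).
\]
The second inequality implies
$\ip{\nu_{i_s}}{z}\ge|\ip{\nu_{i_s}}{z}|-2D_a-2\delta L_{aa'}$. Put
$\omega_a=\frac{2n+1}{\delta'}\nu_{i_0}+\sum_{s=1}^n\nu_{i_s}$ and
$K=\frac{2n+1}{\delta'}+2n$. Then $\|\omega_a\|\le K$ and
\[
\ip{\omega_a}{o_{a'}-o_a}\ge D_a+\kappa'\|o_{a'}-o_a\|-K\delta L_{aa'} .
\]
Fix a $\kappa'$-net of the ball of radius $K$, with $K'$ points. Divide the
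indices $a$ into $2K'$ classes, according to the parity of $a$ and a net point
$\omega$ nearest to $\omega_a$. Consecutive members $a<a'$ of a class satisfy
$\ip{\omega}{o_{a'}-o_a}\ge D_a-K\delta L_{aa'}$. The left sides telescope, so the
sum of $D_a$ over a class is at most $(K+1)D(I)+2K\delta L(I)$. Therefore
\[
L(I)\le\Lambda D(I)+2K'(\Lambda+1)\bigl((K+1)D(I)+2K\delta L(I)\bigr).
\]
For small $\delta$ this proves (ii).
\end{proof}

\begin{lemma}\label{lem:length}
Let $q^*,q_0,q_1,\ldots\in\R^d$, and let $K_i$ be the closed convex hull of
$\{q^*\}\cup\{q_j\mid j\ge i\}$. Suppose that, for some $C_2>0$ and some integer
$h\ge1$,
\[
\|q_{i+1}-q_i\|\le\ell_i\le C_2\bigl(\dist(q_i,K_{i+h})+2^{-i}\bigr)\qquad(i\ge0).
\]
Then $\sum_i\ell_i<\infty$.
\end{lemma}

\begin{proof}
Assume $q^*=0$ and put $d_i=\dist(q_i,K_{i+h})$. Call $i$ good if $d_i\ge2^{-i}$.
The other indices contribute a finite sum, so we may suppose that infinitely many
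indices are good.

For a good $i$, put $\ell_i'=4C_2d_i$, and let $\nu_i$ be the unit vector pointing
from $q_i$ to its projection onto $K_{i+h}$. With $\kappa=1/(4C_2)$,
\begin{equation}\label{sep}
\ip{\nu_i}{z-q_i}\ge\kappa\ell_i'\qquad\text{for }z\in K_{i+h}.
\end{equation}
The distance from $q_i$ to the next good point is at most
$2C_2d_i+2C_2\sum_{j>i}2^{-j}\le\ell_i'$. So the first $n$ good triples
$(q_i,\nu_i,\ell_i')$, numbered consecutively, form a $0$-chain for every $n$.
Since $d_i\le\|q_i\|$, Lemma~\ref{lem:chain}(ii) finishes the proof if the good
points are bounded.

Suppose instead that $\rho_n$, the largest norm among the first $n$ good points,
tends to infinity. Each $K_i$ lies in $K_0$, at finite Hausdorff distance from it.
Hence all $K_i$ have the same recession cone $K^\infty$, and they contain it
because they contain $0$. Every cluster point of vectors $q_{j_n}/\rho_n$ lies in
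$K^\infty$. So the first $n$ good points are all within $o(\rho_n)$ of $K^\infty$.
For any two of them, \eqref{sep} gives
\[
\kappa\ell_i'+\ip{\nu_i}{q_i-q_j}\le\dist(q_j,K^\infty)=o(\rho_n).
\]
Their chain has $D\ge\rho_n-\rho_1$, which contradicts Lemma~\ref{lem:chain}(i).
\end{proof}

\subsection{Global convergence of VMIP-ADMM}

We can now prove the main theorem. The idea is that sufficiently late iterates
belong to $\Omega_N$, so that Lemma~\ref{lem:stab} applies to their convex hull.

\begin{theorem}\label{thm:main}
Let $\{w^k\}$ be generated by \eqref{admm}, and suppose that
Assumption~\ref{ass} and Condition~\ref{cond} hold. Then $\{w^k\}$ converges to a
point of $\Omega^*$. Moreover, $\|w^{k+1}-w^k\|$ and $\dist(0,\cF(w^k))$ are
$o(1/\sqrt k)$.
\end{theorem}

\begin{proof}
Fix $w^*\in\Omega^*$. In this proof the constants may also depend on $w^*$ and on
the first iterates. Choose a large integer $N_0$ and put
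$N_{i+1}=\lfloor N_i^{1+\alpha}\rfloor$, so that
$N_{i+1}\ge\max\{N_i^{1+\alpha/2},8N_i\}$.

Apply Lemma~\ref{lem:stab} with $\bar w=w^*$ on each interval $[N_i,N_{i+1}]$.
Only $O(\log\log k)$ of these intervals precede $k$, so $V_k(w^*)$ is bounded by a
power of $\log k$ for large $k$. Together with \eqref{block2}, this gives
\begin{equation}\label{rough}
\|z^k\|\le Ck^{1/8},\qquad r_k+\|F^k\|\le Ck^{-3/8}\qquad(k\ge1).
\end{equation}
For $k<l$, it follows from \eqref{mono} and \eqref{rough} that
\[
\psi_k(z^l)\ge\ip{F^l}{z^k-z^l}\ge-Cl^{-1/4},\qquad
\|Ax^{l+1}+By^{l+1}-b\|^2\le Cl^{-3/4}.
\]
Hence $z^l\in\Omega_N$ whenever $N$ is large and $l\ge N^{17}$. After discarding
finitely many $N_i$ and renumbering, this holds for every $N=N_i$.

Choose an integer $h$ with $(1+\alpha/2)^h\ge17$, and put
\[
q^*=w^*,\qquad q_i=z^{N_i},\qquad\ell_i=\max_{N_i\le k\le N_{i+1}}\|z^k-q_i\|.
\]
Since $\Omega_{N_i}$ is closed and convex, it contains the set $K_{i+h}$ of
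Lemma~\ref{lem:length}. Let $\bar w\in K_{i+h}$ and $N_i\le k\le N_{i+1}$. By
Lemmas~\ref{lem:one} and~\ref{lem:stab}, \eqref{Veq} and \eqref{rough},
\[
\|z^k-\bar w\|\le CV_k(\bar w)^{1/2}
\le C\bigl(V_{N_i}(\bar w)^{1/2}+N_i^{-1}\bigr)
\le C\bigl(\|q_i-\bar w\|+N_i^{-3/8}\bigr).
\]
As $N_i^{-3/8}\le2^{-i}$, we obtain $\ell_i\le C(\dist(q_i,K_{i+h})+2^{-i})$.
Lemma~\ref{lem:length} gives $\sum_i\ell_i<\infty$, so $\{z^k\}$ has a limit
$w^\infty$. The graph of $\cF$ is closed and $F^k\to0$, whence
$w^\infty\in\Omega^*$. Since $\|z^k-w^{k+1}\|\le Cr_k$, also $w^k\to w^\infty$.

Finally, $V_k(w^\infty)\to0$. Apply \eqref{block2} with $\bar w=w^\infty$ and let
$N\to\infty$. This gives $kr_k^2\to0$, and $\dist(0,\cF(w^{k+1}))\le Cr_k$ by
\eqref{sub}.
\end{proof}

\subsection{Sharpness of Condition \ref{cond} (d) and (e)}

The next theorem shows that, for nonincreasing bounds, each condition in
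\eqref{new} is necessary for convergence on all problems.

\begin{theorem}\label{thm:sharp}
In each of the following cases there are an instance of \eqref{cp} with
$(n_1,n_2,m)=(1,5,2)$ and $\Omega^*\ne\emptyset$, a starting point, and matrices
$S_k=\bar S_k=1$ and $T_k\succeq0$, such that Condition~\ref{cond}(a)--(c) holds
and $\|y^k\|\to\infty$.
\begin{itemize}
\item[(i)] Let $\eps_k\ge0$ be any nonincreasing sequence with
$\sup_N\sum_{k=N}^{2N}\eps_k^2=\infty$. Then $\bar T_k$ can be taken constant,
with $\|T_k-\bar T_k\|\le\eps_k$.
\item[(ii)] Let $\gamma_k\ge0$ be any nonincreasing sequence with
$\sup_N\sum_{k=N}^{N^2}\gamma_k=\infty$. Then $\bar T_k=T_k$ can be taken
convergent, with $\|T_{k+1}-T_k\|\le\gamma_k$.
\end{itemize}
\end{theorem}

\begin{proof}
\emph{Step 1: the problem.} Identify $\R^2$ with $\mathbb C$. Let
$\cM\colon\mathbb C\to\mathbb C$ be continuous and monotone with $\cM(0)=0$. By
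Minty's theorem, the relations
\[
p^0=1,\qquad p^{k+1}+\cM(p^{k+1})=p^k
\]
define a sequence. Take $f=0$, $A=0$, $b=0$ and $\beta=1$. For
$y=(y_1,y_2,y_3)\in\mathbb C\times\mathbb C\times\R$ let $By=y_2$, and let $g$ be
the Fitzpatrick function \cite{Fitz}
\[
g(y)=\sup_{p\in\mathbb C}\bigl\{\ip{y_1}{\cM(p)}+\ip{p}{y_2}-\ip{p}{\cM(p)}\bigr\}.
\]
By monotonicity, the supremum at $y=(p,\cM(p),y_3)$ is attained at $p$. So $g$ is
closed, proper and convex, and $(\cM(p),p,0)\in\partial g(p,\cM(p),y_3)$. In
particular $0\in\Omega^*$.

For $a\in\mathbb C$ with $|a|\le1$, define $T(a)\succeq0$ by
\[
\|y\|^2_{T(a)}=|y_1|^2+(y_3-\ip{a}{y_1})^2 .
\]
Then $\|T(a)-T(a')\|\le3|a-a'|$, and $T(a)+\frac14B^\top B$ is uniformly positive
definite. Take $T_k=T(a_k)$, $x^0=0$, $y^0=(1,0,0)$ and $\la^0=1$. Substitution
in \eqref{sub} shows that the iterates are $x^k=0$ and
\[
y_1^{k+1}=\la^{k+1}=p^{k+1},\qquad y_2^{k+1}=\cM(p^{k+1}),\qquad
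y_3^{k+1}=y_3^k+\ip{a_k}{\Delta p^k}.
\]
It remains to choose $\cM$ and $\{a_k\}$ so that $y_3^k\to\infty$.

\emph{Step 2: slower and slower rotations.} For $\delta>0$ let $\cM_\delta(p)=0$
if $|p|\le\delta$. Otherwise let $\cM_\delta(p)=ps/(\delta-\ii s)$, where
$s=(|p|^2-\delta^2)^{1/2}$. In the latter case $|\cM_\delta(p)|=s$ and
$\ip{\cM_\delta(p)}{p}=\delta s$. In both cases $p+\ii\cM_\delta(p)$ is a
subgradient of $\delta|\cdot|$ at $\cM_\delta(p)$. Hence the continuous map
$\cM_\delta$ is monotone, and $|\cM_\delta(p)-\ii p|\le\delta$.

We shall choose integers $N_j\ge49\cdot4^j$, $j\ge1$, successively, with
$N_{j+1}\ge10N_j^2$. Put
\[
\theta_j=\frac1{10N_j},\qquad\delta_0=1,\qquad\delta_j=\theta_j\delta_{j-1},\qquad
\cM=\sum_{j\ge1}\theta_j\cM_{\delta_j}.
\]
Then $|\cM(p)|\le|p|/8$, so $\frac89|p^k|\le|p^{k+1}|\le|p^k|$. Since
$\sum_{l>j}\theta_l\le2\theta_j^2$,
\begin{equation}\label{rot}
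|\cM(p)-\ii\theta_jp|\le3\theta_j^2\delta_{j-1}\qquad\text{if }|p|\le\delta_{j-1}.
\end{equation}

Let $k_j$ be the first index with $|p^k|\le\delta_{j-1}$, so that $k_1=0$. For
$j\ge2$ put $h_k=|p^k|^2-\delta_{j-1}^2\le1$. As long as $h_{k+1}>0$, the terms
$j-1$ and $j$ of $\cM$ give
\[
h_k-h_{k+1}\ge2\ip{\cM(p^{k+1})}{p^{k+1}}
\ge2\theta_{j-1}\delta_{j-1}h_{k+1}+\delta_j^2,
\]
and thus $\delta_j^2\le h_k\le(1+2\theta_{j-1}\delta_{j-1})^{-k}$. Consequently
$k_j\le C_j\log N_j$, where $C_j$ depends only on $N_1,\dots,N_{j-1}$. We take
each $N_j$ so large that $k_j\le N_j$.

For $k\ge k_j$, \eqref{rot} gives $|p^k|-|p^{k+1}|\le4\theta_j^2\delta_{j-1}$.
Moreover $|p^{k_j}|\ge\frac89\delta_{j-1}$. Using \eqref{rot} once more, with
$\cM(p^{k+1})=-\Delta p^k$, we obtain for $N_j\le k\le k'\le N_j^2$
\begin{equation}\label{phase}
\tfrac34\delta_{j-1}\le|p^{k+1}|\le\delta_{j-1},\qquad
|\Delta p^k|\ge\frac{\delta_{j-1}}{20N_j},\qquad
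\Bigl|\sum_{l=k}^{k'}p^{l+1}\Bigr|\le21N_j\delta_{j-1}.
\end{equation}

\emph{Step 3: case (i).} We may assume $\eps_k\le1$. By monotonicity, the
sequence $N\eps_{N^2}$ is unbounded. So we can also require
$N_j\eps_{N_j^2}\ge1/\delta_{j-1}$. Take $\bar T_k=T(0)$ and
$a_k=\frac13\eps_k\Delta p^k/|\Delta p^k|$, with $a_k=0$ if $\Delta p^k=0$. Then
$y_3^k$ is nondecreasing. By \eqref{phase}, it gains at least $1/120$ on each of
the disjoint intervals $[N_j,N_j^2]$.

\emph{Step 4: case (ii).} Replacing $\gamma_k$ by $\min\{\gamma_k,1/k\}$
preserves the hypothesis. This is clear if $k\gamma_k$ is bounded. Otherwise, for
every integer $L\ge2$ there is $K\ge L^2$ with $\gamma_K\ge L/K$. The minimum then
equals $1/k$ on $[N,K]\subset[N,N^2]$, where $N=\lceil K/L\rceil$, and its sum
there is at least $\log(L/2)$. So we assume $\gamma_k\le1/k$.

Every sufficiently late interval $[N,N^2]$ is covered by three intervals
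$[n^{3/2},n^2]$ with integers $n$. We can therefore require
$\sum_{k\in J_j}\gamma_k\ge1/\delta_{j-1}$, where $J_j=[N_j^{3/2},N_j^2]$. Put
$a_0=0$ and
\[
a_{k+1}-a_k=-\frac{\gamma_kp^{k+1}}{3\delta_{j-1}}\quad\text{for }k\in J_j,\qquad
a_{k+1}=a_k\quad\text{for all other }k .
\]
Then $|a_{k+1}-a_k|\le\gamma_k/3$. By Abel summation and \eqref{phase}, the
partial sums of these increments within $J_j$ have modulus at most
$7N_j^{-1/2}\le2^{-j}$. So $\{a_k\}$ converges and $|a_k|\le1$. Finally,
\[
y_3^K=\ip{a_K}{p^K}+\sum_{k<K}\ip{a_k-a_{k+1}}{p^{k+1}}.
\]
The first term is bounded. The terms of the sum are nonnegative, and each $J_j$
contributes at least $3/16$. Hence $y_3^K\to\infty$.
\end{proof}

\begin{remark}\label{rem:hilbert}
Theorem~\ref{thm:main} depends on finite dimensionality. In Step 1 above, replace
$\mathbb C$ by $\ell^2(\mathbb C)$, and take $(\cM p)_j=\ii2^{-j}p_j$ and
$p_j^0=1/j$. Then $\|\Delta p^k\|\ge2^{-j}/(2j)$ for $k<4^j$, so
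$\sum_k(k+1)^{-1/2}\|\Delta p^k\|=\infty$. The choice
$a_k=(k+1)^{-1/2}\Delta p^k/\|\Delta p^k\|$ satisfies Condition~\ref{cond}, and yet
$y_3^k\to\infty$.
\end{remark}

\section{VMIP-ADMM with the undamped BFGS update}\label{sec:bfgs}

We now apply Theorem~\ref{thm:main} to the proximal matrices of \cite{GYb,GY}.
The point is that Condition~\ref{cond}(e) tests $T_k$ only along the step, which
is the direction in which the BFGS update is accurate.

\subsection{Construction of the proximal matrix $T_k$}

Put
\[
M=\Sigma_g+\beta B^\top B,\qquad M_0=\tfrac12\Sigma_g+\tfrac34\beta B^\top B,
\]
and fix a target matrix $W\succ M_0$. For example, one may take
$W=\tau(M+\delta I)$, where $\tau>3/4$, $\delta\ge0$ and $M+\delta I\succ0$. Given
$B_0\succ0$ and weights $c_k\in[0,1]$, let $s_k=y^{k+1}-y^k$ and
\begin{equation}\label{bfgs}
T_k=B_k-M,\qquad
B_{k+1}=B_k+c_k\Bigl(\frac{Ws_ks_k^\top W}{s_k^\top Ws_k}
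-\frac{B_ks_ks_k^\top B_k}{s_k^\top B_ks_k}\Bigr),
\end{equation}
with $B_{k+1}=B_k$ if $s_k=0$. If $g$ is quadratic with Hessian $\Sigma_g$, the
$y$-subproblem is the quasi-Newton step
\[
y^{k+1}=y^k-B_k^{-1}\nabla_y\mathcal L_\beta(x^{k+1},y^k,\la^k).
\]
The ordinary BFGS update corresponds to $c_k\equiv1$. The analysis in \cite{GY}
takes $W=M+\delta I$ with $\delta>0$, and it needs both $\sum_kc_k<\infty$ and
$B_0\succeq\tau W$ with $\tau>3/4$.

\subsection{Discussion of Condition \ref{cond} for the matrix $T_k$}

Let $\sigma_k=\|(B_k-W)s_k\|/\|s_k\|$, with $\sigma_k=0$ if $s_k=0$. For
$c_k\equiv1$, the estimate below is classical in quasi-Newton theory; see
\cite{DM,BN}. We prove it for general weights with the potential of Byrd and
Nocedal \cite{BN}.

\begin{lemma}\label{lem:bfgs}
There are constants $c,C>0$, depending only on $B_0$ and $W$, such that
\[
cI\preceq B_k\preceq CI,\qquad\|B_{k+1}-B_k\|\le Cc_k,\qquad
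\textstyle\sum_kc_k\sigma_k^2\le C .
\]
If $B_0\succeq\tau W$ with $\tau\in(0,1]$, then $B_k\succeq\tau W$ for all $k$.
\end{lemma}

\begin{proof}
The update is invariant under linear changes of variables, so we may assume
$W=I$. Suppose $s_k\ne0$. Let $s=s_k/\|s_k\|$ and $a=s^\top B_ks$, and let $B^+$
be the update of $B_k$ with weight $1$. Then
$\tr B^+=\tr B_k+1-\|B_ks\|^2/a$ and $\det B^+=\det B_k/a$. For
$\Psi(X)=\tr X-\log\det X$ this gives
\[
\omega_k:=\Psi(B_k)-\Psi(B^+)=(a-1-\log a)+\|B_ks-as\|^2/a\ge0 .
\]
Since $\Psi$ is convex, $\Psi(B_{k+1})\le\Psi(B_k)-c_k\omega_k$. The sublevel sets
of $\Psi$ are compact sets of positive definite matrices, which proves the first
two bounds. On such a set,
\[
\omega_k\ge c\bigl((a-1)^2+\|B_ks-as\|^2\bigr)=c\sigma_k^2,
\]
which proves the third.

The last assertion is that of \cite[Lemma 3.1]{GY}. If $B_k\succeq\tau I$, then
\[
(B^+)^{-1}=(I-ss^\top)B_k^{-1}(I-ss^\top)+ss^\top\preceq\tau^{-1}I,
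\]
and $B_{k+1}$ is a convex combination of $B_k$ and $B^+$.
\end{proof}

\begin{theorem}\label{thm:bfgs}
Suppose that Assumption~\ref{ass} holds. Let $S_k\equiv S$ satisfy
$S+\frac12\Sigma_f\succeq0$ and $S+\frac12\Sigma_f+\beta A^\top A\succ0$, and let
$T_k$ be given by \eqref{bfgs}. Then the conclusions of Theorem~\ref{thm:main}
hold in each of the following cases:
\begin{itemize}
\item[(i)] $\liminf_kc_k>0$, and $B_0\succ0$ is arbitrary;
\item[(ii)] $\sup_N\sum_{k=N}^{N^2}c_k<\infty$, and $B_0\succeq\tau W\succ M_0$
for some $\tau\in(0,1]$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\bar S_k=S$. Since $T_k+M=B_k\succeq cI$, Conditions (a) and (b) hold.
Condition (c) reads $\bar T_k+M-M_0\succeq\mu I$.

In case (i), take $\bar T_k=W-M$, $\gamma_k=0$ and $\eps_k=\sigma_k$. Then (c) and
(d) hold, and Lemma~\ref{lem:bfgs} gives $\sum_k\eps_k^2<\infty$. In case (ii),
take $\bar T_k=T_k$, $\gamma_k=Cc_k$ and $\eps_k=0$. Lemma~\ref{lem:bfgs} gives (c)
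and (d).
\end{proof}

\begin{remark}
Case (i) uses only the square summable instance of Condition~\ref{cond}(e),
whereas case (ii) uses the full strength of (d). In \cite{GYb} the update is
applied to the first block: $S_k=B_k-W$, with $W=\Sigma_f+\beta A^\top A\succ0$
and $s_k=x^{k+1}-x^k$, while $B=-I$ and $T_k\succeq0$ is fixed. The proof of
case (i) applies with $\bar S_k=0$ and $\bar T_k=T_k$. So that method also
converges when the BFGS update is neither stopped nor damped.
\end{remark}

\section{Conclusions}\label{sec:concl}

We have shown that VMIP-ADMM converges under \eqref{new}, which is strictly weaker
than summable variation or square summable deviation of the proximal matrices.
Among nonincreasing bounds, both conditions in \eqref{new} are also necessary for
convergence on all problems. The same theorem covers the undamped BFGS update with
an arbitrary positive definite initial matrix.

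Several questions remain. We have treated only the unit dual step and a fixed
penalty parameter, and we do not claim that \eqref{new} is necessary for
non-monotone bounds. Our results cover neither weights $c_k$ between the two cases
of Theorem~\ref{thm:bfgs}, such as $c_k=1/(k+1)$, nor the limited memory BFGS
update.

\end{document}
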